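# Distributionally Robust Chance Constraints with Sample Moments: The Barrier Parameter Bounds the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Moment-based distributionally robust chance constraints treat the moments as known, although in practice they are computed from data. This paper bounds the resulting risk for $N$ independent samples from an arbitrary distribution, with no tail or moment assumption. Our main result shows that the risk is controlled by the parameter $\nu$ of any logarithmically homogeneous self-concordant barrier for the cone of dual certificates. With probability at least $1-\beta$, every decision certified to have risk $\hat\varepsilon$ at the sample moments has true risk at most $\big(\sqrt{\hat\varepsilon}+(\sqrt\nu+\sqrt{\log(1/\beta)})/\sqrt N\big)^2$. This holds simultaneously for all measurable constraint functions and all risk levels, so it covers non-linear, joint and probabilistic envelope constraints. One may take $\nu=d+1$ for mean and covariance in $\mathbb R^d$, and $\nu=m+1$ for $m$ continuous moment functions on a compact support. A weaker kind of barrier gives $\nu=1+k(k+1)/2$, in every dimension, for the mean and one polynomial dispersion function of degree $2k$ with positive definite Hessian. For mean and covariance, concave quadratic constraints attain the bound, constants included, as $d$ and $N$ grow proportionally.

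**Keywords** Chance constraints · Distributionally robust optimization · Sample complexity · Self-concordant barriers

## 1 Introduction

A *chance constraint* (Charnes and Cooper [8]) limits the probability that a decision $x$ misses a target $\alpha$. If the uncertain parameter $\delta\in\mathbb R^d$ has distribution $P$, it reads

$$P[f(x,\delta)<\alpha]\le\varepsilon. \tag{1}$$

Two obstacles stand in the way of using (1): it is hard to optimize over, and $P$ is known only through samples. The *distributionally robust chance constraint* (DRCC) is meant to remove both. One computes a few moments of the samples, lets $\hat{\mathfrak P}$ be the set of all distributions with these moments, and imposes

$$\sup_{Q\in\hat{\mathfrak P}}Q[f(x,\delta)<\alpha]\le\hat\varepsilon. \tag{2}$$

Much is known about the first obstacle. For mean and covariance, (2) is tractable when $f$ is bilinear (Calafiore and El Ghaoui [5]), or linear in $x$ and quadratic in $\delta$ (Zymler *et al.* [28]). Yang and Xu [26] showed that it is a robust constraint over an ellipsoid whenever $f$ is continuous and quasi-convex in $\delta$.

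This paper concerns the second obstacle: when does (2) imply (1)? The usual answer is to enlarge $\hat{\mathfrak P}$ until it contains $P$ with high probability. This requires a known bound on the support (Calafiore and El Ghaoui [5], Delage and Ye [9]) or on the growth of higher moments (So [21]). Such bounds are unavailable for the fat-tailed data that motivate [26].

Some guarantees need no tail assumption. Saw *et al.* [20] and Stellato *et al.* [23] bound the probability of leaving one empirical ellipsoid, on average over the sample. Relative Vapnik–Chervonenkis bounds [24], applied to the dual certificates of (2), cover all $f$. They pay for every moment, however, and for mean and covariance they ask for order $d^2\varepsilon^{-1}\log(1/\varepsilon)$ samples. The scenario approach (Campi and Garatti [6]) and hold-out calibration (Hong *et al.* [13]) certify decisions obtained from different optimization problems.

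Our first contribution, presented in Section 3, shows that the number of moments can be replaced by a *barrier parameter* $\nu$, the quantity that governs the iteration count of interior-point methods. For independent samples from any $P$, with probability at least $1-\beta$, all measurable sets $T$ satisfy

$$\sqrt{P(T)}\le\sqrt{\text{certified worst-case probability of }T}+\eta,\qquad \eta\triangleq\frac{\sqrt\nu+\sqrt{\log(1/\beta)}}{\sqrt N}. \tag{3}$$

It therefore suffices to solve the usual problem at the level $\hat\varepsilon=(\sqrt\varepsilon-\eta)^2$, provided that $\eta<\sqrt\varepsilon$. For mean and covariance, $\nu=d+1$ and the certified probability may be replaced by the exact one in (2). In that model we show that (3) is asymptotically exact when $d/N$ tends to a limit in $(0,1)$.

Our second contribution, in Sections 4 and 5, applies (3) to joint probabilistic envelope constraints and to other moment information. For a class of mean-dispersion models, the sample size does not depend on $d$ at all.

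For covariance matrices, (3) is a distribution-free relative of the lower edge $\sqrt N-\sqrt d$ of Bai and Yin [3]. The lower bounds in [14, 17, 18, 22, 27] depend on moment or small-ball properties of $P$, whereas $\eta$ does not.

The proof draws on several earlier ideas. Tracking a potential while samples are added comes from sparsification and covariance estimation [4, 22] and from online regression [2]. Averaging over subsamples is familiar from scenario theory [6] and volume sampling [10]. Barrier parameters appear in online learning [1], and Saunderson [19] recently used them to bound the size of deterministically chosen sparsifiers in convex cones. Our new tool is a generalized determinant that absorbs a concave function of the unknown distribution and remains convex in the weight of each sample.

**Notation.** We write $\mathbb E_P$ for expectation over a fresh $\delta\sim P$, and $\Pr$ and $\mathbb E$ for probability and expectation over the sample. A cone $K$ is *proper* if it is closed, convex, pointed and has non-empty interior. Its dual is $K^*$. The cone of $n\times n$ positive semi-definite matrices is $\mathbb S^n_+$, and $[N]=\{1,\dots,N\}$. All sets of, and functions of, the uncertain parameter are assumed Borel measurable.

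## 2 Formulation and Motivating Examples

A *moment model* consists of a set $\Xi\subseteq\mathbb R^d$, a proper cone $K$ in a Euclidean space, and a map $z:\Xi\to K^*$. Each $g\in K$ defines a non-negative function $\langle g,z(\cdot)\rangle$, called a *certificate*. Given samples $\delta_1,\dots,\delta_N$, put

$$z_i=z(\delta_i),\qquad \hat z=\frac1N\sum_{i=1}^N z_i,\qquad \hat{\mathfrak P}=\{Q\text{ on }\Xi:\ \mathbb E_Q z=\hat z\}.$$

For a loss $\ell:\Xi\to[0,\infty)$, the worst-case value and the certified value are

$$\hat V(\ell)=\sup_{Q\in\hat{\mathfrak P}}\mathbb E_Q\ell,\qquad \hat U(\ell)=\inf\{\langle g,\hat z\rangle: g\in K,\ \langle g,z(\cdot)\rangle\ge\ell\}. \tag{4}$$

Clearly $\hat V\le\hat U$. For the indicator of a set $T$ we write $\hat V(T)$ and $\hat U(T)$.

We call the model *complete* if some $g_1\in K$ has $\langle g_1,z(\cdot)\rangle\equiv1$, and every $A\in K^*$ with $\langle g_1,A\rangle>0$ equals $\int z\,dm$ for a finite non-negative measure $m$ on $\Xi$.

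The *mean-covariance model* has $\Xi=\mathbb R^d$, $z(\delta)=\binom1\delta\binom1\delta^{\top}$ and $K=\mathbb S_+^{d+1}$. Here $\hat{\mathfrak P}$ consists of all distributions with the sample mean $\hat\mu$ and the sample covariance $\hat\Sigma$, normalized by $N$. This model is complete, since $m$ can be taken to be a multiple of a possibly degenerate Gaussian distribution.

**Assumption 1**

1. *The samples are independent and have a common distribution $P$ on $\Xi$.*
2. *There are $\nu>0$ and a strictly convex $F:\operatorname{int}K\to\mathbb R$, tending to $+\infty$ at every boundary point of $K$, such that*
   - *$F(\tau g)=F(g)-\nu\log\tau$ for all $\tau>0$;*
   - *$g\mapsto F(g)+\log\langle g,z(\delta)\rangle$ is convex whenever $z(\delta)\ne0$.*

The second part concerns only the model. Its first identity is called $\nu$-logarithmic homogeneity.

**Lemma 1** *Every $\nu$-logarithmically homogeneous self-concordant barrier for $K$ satisfies part 2 of Assumption 1.*

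*Proof* Such a barrier has a positive definite Hessian, and $g\pm h\in K$ whenever $\nabla^2F(g)[h,h]\le1$ [16, Theorems 5.1.5 and 5.1.6]. Pairing $g\pm h$ with $z\in K^*\setminus\{0\}$ and rescaling $h$ gives $\langle h,z\rangle^2/\langle g,z\rangle^2\le\nabla^2F(g)[h,h]$ for all $h$. This says that $F+\log\langle\cdot,z\rangle$ is convex. $\square$

In particular, $F=-\log\det$ gives $\nu=d+1$ for the mean-covariance model. The following two applications are adapted from [26].

### Example 1: Portfolio Optimization

A portfolio with log-returns $\delta$ has value $f(x,\delta)=\sum_jx_je^{\delta^{(j)}}$, where $\delta^{(j)}$ is the $j$th coordinate. The tail behavior of $\delta$ is unknown, so no confidence region for its covariance is available. With short positions, $f$ need not be quasi-convex in $\delta$ either. Neither fact affects (3).

### Example 2: Transportation Problem

With ten suppliers and three consumers there are $d=30$ uncertain unit costs. The optimal transportation cost is concave in them, so (2) is a robust constraint over an ellipsoid of radius $\sqrt{(1-\hat\varepsilon)/\hat\varepsilon}$. Take $\varepsilon=0.05$, $N=10^4$ and $\beta=10^{-6}$. Then (3) allows $\hat\varepsilon\approx0.017$. The radius is about $7.6$, against $4.4$ if the moments were known.

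## 3 The Chance Constraint Case

We first prove the guarantee for a general moment model, and then examine its sharpness for mean and covariance.

### 3.1 The Out-of-Sample Guarantee

Assumption 1 is in force throughout this subsection. Fix $E_0\in\operatorname{int}K^*$. For $g\in K$ define

$$b(g)=\mathbb E_P\frac1{1+\langle g,z\rangle}\in(0,1],\qquad \Delta=\sup_{g\in K}\{1-b(g)-\langle g,\hat z\rangle\}\in[0,1]. \tag{5}$$

The function $b$ is continuous by dominated convergence, so $\Delta$ is measurable. It is log-convex by Hölder's inequality, and hence convex.

The quantity $\Delta$ bounds how much $P$ must be down-weighted before its moments are dominated by the sample moments.

**Lemma 2** *For every sample there is a function $\omega:\Xi\to[0,1]$ such that $\omega^2z$ is $P$-integrable and*

$$\mathbb E_P(1-\omega)^2\le\Delta,\qquad \hat z-\mathbb E_P[\omega^2z]\in K^*. \tag{6}$$

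*Proof* See Appendix A. $\square$

To bound $\Delta$ we introduce a generalized determinant. Let $H:\operatorname{int}K\to\mathbb R$ be concave with $H(g)\le C+C\log(1+\|g\|)$ for some $C$. For $A\in\operatorname{int}K^*$ put

$$D_H(A)=\inf_{g\in\operatorname{int}K}\exp\{\langle g,A\rangle+F(g)-H(g)\}.$$

For $K=\mathbb S^n_+$, $F=-\log\det$ and $H=0$, this equals $e^n\det A$. The next lemma extends the rank-one update formula for determinants, as an inequality.

**Lemma 3** *The infimum is attained at a unique point $g_H(A)$, which is continuous in $A$. If $z=z(\delta)$, $\tau\in\mathbb R$ and $A+\tau z\in\operatorname{int}K^*$, then*

$$D_H(A+\tau z)\ge\big(1+\tau\langle g_H(A),z\rangle\big)D_H(A). \tag{7}$$

*In particular, $D_H$ is convex along every line with direction $z(\delta)$.*

*Proof* For $g,h\in\operatorname{int}K$, the convex function $s\mapsto F(g+sh)=F(h+g/s)-\nu\log s$ tends to $-\infty$ as $s\to\infty$. It is therefore non-increasing. By continuity,

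$$F(g+h)\le F(g)\qquad\text{for all } g\in\operatorname{int}K,\ h\in K. \tag{8}$$

Fix $u\in\operatorname{int}K$. For some $c>0$ we have $c\|g\|u-g\in K$ for all $g$, so (8) gives $F(g)\ge F(u)-\nu\log(c\|g\|)$. On $K$, the term $\langle g,A\rangle$ is at least a positive multiple of $\|g\|$. Hence the strictly convex function $J=\langle\cdot,A\rangle+F-H$ tends to $+\infty$ at infinity and at the boundary of $K$, locally uniformly in $A$. This gives existence, uniqueness and continuity of its minimizer $g=g_H(A)$.

Let $r=\langle g,z\rangle$. Inequality (7) is trivial if $z=0$ or $1+\tau r\le0$, so assume otherwise. Take any $g'\in\operatorname{int}K$, and set $y=\langle g',z\rangle/r>0$. The function $J+\log\langle\cdot,z\rangle$ is convex and $g$ minimizes $J$. Thus, for $0<s\le1$,

$$J(g')-J(g)+\log y\ \ge\ \frac{J(g+s(g'-g))-J(g)+\log(1+s(y-1))}{s}\ \ge\ \frac{\log(1+s(y-1))}s .$$

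Letting $s\downarrow0$ gives $J(g')-J(g)\ge y-1-\log y$. Therefore

$$J(g')+\tau\langle g',z\rangle-J(g)\ge(1+\tau r)y-1-\log y\ge\log(1+\tau r),$$

which proves (7). By (7), the restriction of $D_H$ to a line with direction $z$ has a supporting affine function at every point of its domain, so it is convex. $\square$

The following tail bound is the main step.

**Lemma 4** *For every $w>\nu$, we have $\Pr[N\Delta>w]\le(w/\nu)^\nu e^{\nu-w}$.*

*Proof* Put $\gamma=\nu/N$ and $v=w/N$. Since $\Delta\le1$, we may assume $\gamma<v<1$. Define

$$t=\frac v\gamma-1,\qquad \psi(s)=-N\int_0^s\frac{u}{u+t}\,du,\qquad H_k=\psi\circ b-k\log b\quad(0\le k\le N).$$

The function $\psi$ is concave and decreasing on $[0,1]$, so each $H_k$ is concave. If $P[\|z\|\le R]\ge1/2$, then $b(g)\ge1/(2+2R\|g\|)$. Hence $H_k$ has the growth required in Lemma 3. Write $D_k=D_{H_k}$.

Fix $\rho>0$. For $I\subseteq[N]$ let $A_I=\rho E_0+\sum_{i\in I}z_i$, and define

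$$Y=\sum_{I\subseteq[N]}t^{N-|I|}\,\frac{D_0(A_I)}{D_{N-|I|}(A_{[N]})}.$$

We bound the expectation of $Y$, and then show that $Y$ is large when $\Delta$ is large.

*Step 1: the expectation of $Y$.* Let $A\in\operatorname{int}K^*$ and $g=g_{H_{k+1}}(A)$. By (7) with $\tau=1$,

$$\mathbb E_P\frac1{D_{k+1}(A+z)}\le\frac{b(g)}{D_{k+1}(A)}=\exp\{H_k(g)-\langle g,A\rangle-F(g)\}\le\frac1{D_k(A)}.$$

Condition on the samples in $I$ and integrate out the others one at a time. This gives $\mathbb E[D_0(A_I)/D_{N-|I|}(A_{[N]})]\le1$. Summing over $I$,

$$\mathbb EY\le(1+t)^N=(v/\gamma)^N. \tag{9}$$

*Step 2: a test point.* Fix a sample for which some $h\in K$ satisfies

$$\langle h,A_{[N]}\rangle<N(1-b(h)-v). \tag{10}$$

Let $S=\sum_iz_i$. For $\theta\in[0,1]$ let $\bar g_\theta=g_{H_0}(\rho E_0+\theta S)$. With $\theta=s/(s+t)$, the expression $\theta b(\bar g_\theta)+(1-\theta)b(h)-s$ is continuous in $s\in[0,1]$. It is positive at $s=0$ and non-positive at $s=1$. Hence there are $s\in(0,1]$ and $\theta\in(0,1)$ with

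$$s=\theta b(\bar g_\theta)+(1-\theta)b(h),\qquad (1-\theta)s=t\theta. \tag{11}$$

Put $g=\theta\bar g_\theta+(1-\theta)h\in\operatorname{int}K$. Convexity gives $b(g)\le s$, so for every $k$,

$$1/D_k(A_{[N]})\ge s^{-k}\exp\{\psi(s)-\langle g,A_{[N]}\rangle-F(g)\}.$$

*Step 3: averaging over subsamples.* By Lemma 3, $D_0(\rho E_0+\sum_i\theta_iz_i)$ is convex in each $\theta_i\in[0,1]$ separately. Applying Jensen's inequality to one coordinate at a time, and using $t/s=(1-\theta)/\theta$, we get

$$\sum_I(t/s)^{N-|I|}D_0(A_I)=\theta^{-N}\sum_I\theta^{|I|}(1-\theta)^{N-|I|}D_0(A_I)\ge\theta^{-N}D_0(\rho E_0+\theta S).$$

Together with Step 2, this yields

$$\log Y\ge\big[\psi(s)-\psi(b(\bar g_\theta))\big]+\big[\langle\bar g_\theta,\rho E_0+\theta S\rangle-\langle g,A_{[N]}\rangle\big]+\big[F(\bar g_\theta)-F(g)\big]-N\log\theta .$$

We bound the three brackets in turn.

- By concavity of $\psi$ and (11), the first is at least $\psi'(s)(s-b(\bar g_\theta))=N(1-\theta)(s-b(h))$.
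- The second equals $(1-\theta)\big(\rho\langle\bar g_\theta,E_0\rangle-\langle h,A_{[N]}\rangle\big)$. By (10), it is at least $-N(1-\theta)(1-b(h)-v)$.
- By (8), $F(g)\le F(\theta\bar g_\theta)$, so the third is at least $\nu\log\theta$.

The terms in $b(h)$ cancel. With $y=\theta v/\gamma$ and $(1-\theta)s=t\theta$, we obtain

$$\begin{aligned}\frac{\log Y}N&\ge t\theta-(1-\theta)(1-v)-(1-\gamma)\log\theta\\&=(1-\gamma)\Big(y-\log y+\log\frac v\gamma\Big)-(1-v)\ \ge\ v-\gamma+(1-\gamma)\log\frac v\gamma .\end{aligned}$$

*Step 4: conclusion.* By (9) and Markov's inequality, the probability that some $h$ satisfies (10) is at most

$$\exp\{-N(v-\gamma-\gamma\log(v/\gamma))\}=(w/\nu)^\nu e^{\nu-w}.$$

As $\rho\downarrow0$, these events increase to $\{\Delta>v\}$. $\square$

We can now state the main result.

**Theorem 1** *Suppose Assumption 1 holds. Let $\beta\in(0,1)$ and let $\eta$ be as in (3). With probability at least $1-\beta$, the following hold simultaneously for all sets $T\subseteq\Xi$ and all losses $\ell\ge0$:*

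$$\sqrt{P(T)}\le\sqrt{\hat U(T)}+\eta,\qquad \mathbb E_P\ell\le\hat U(\ell)+2\eta\sqrt{\mathbb E_P\ell^2}. \tag{12}$$

*If the model is complete, $\hat U$ can be replaced by $\hat V$.*

*Proof* Let $L=\log(1/\beta)$ and $w=(\sqrt\nu+\sqrt L)^2$. Then

$$w-\nu-\nu\log(w/\nu)=L+2\sqrt{\nu L}-2\nu\log\big(1+\sqrt{L/\nu}\big)\ge L.$$

By Lemma 4, $\Delta\le\eta^2$ with probability at least $1-\beta$. On this event, take $\omega$ from Lemma 2.

If $g\in K$ and $\langle g,z(\cdot)\rangle\ge\ell$, then (6) gives $\mathbb E_P[\omega^2\ell]\le\langle g,\hat z\rangle$. Thus $\mathbb E_P[\omega^2\ell]\le\hat U(\ell)$.

Suppose the model is complete. For $\tau\in(0,1)$, the point $A=\hat z-(1-\tau)\mathbb E_P[\omega^2z]$ lies in $K^*$ and has $\langle g_1,A\rangle\ge\tau$. So $A=\int z\,dm$ for some $m$. The measure $(1-\tau)\omega^2P+m$ has moment vector $\hat z$, and hence total mass one, so it belongs to $\hat{\mathfrak P}$. Letting $\tau\downarrow0$ gives $\mathbb E_P[\omega^2\ell]\le\hat V(\ell)$.

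The first inequality in (12) now follows from $\|\mathbf 1_T\|\le\|\omega\mathbf 1_T\|+\|1-\omega\|$ in $L^2(P)$. The second follows from $1-\omega^2\le2(1-\omega)$ and the Cauchy–Schwarz inequality. $\square$

Taking $T=\{\delta:f(x,\delta)<\alpha\}$ answers the question in the introduction.

**Corollary 1** *Consider a complete model satisfying Assumption 1. Suppose $N>(\sqrt\nu+\sqrt{\log(1/\beta)})^2/\varepsilon$, and set $\hat\varepsilon=(\sqrt\varepsilon-\eta)^2$. With probability at least $1-\beta$, constraint (2) implies constraint (1) for all $f$, $x$ and $\alpha$.*

The decision and even the function $f$ may be chosen after seeing the data. Since only the risk level changes, every known reformulation of (2) can be used as it stands.

### 3.2 Sharpness for Mean and Covariance

For the mean-covariance model with fixed $\beta$ and $d/N\to\gamma$, the risk bound of Theorem 1 tends to $(\sqrt{\hat\varepsilon}+\sqrt\gamma)^2$. No smaller bound is possible, apart from the trivial bound one.

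**Theorem 2** *Let $\gamma,\hat\varepsilon\in(0,1)$ and $\varepsilon<\min\{1,(\sqrt{\hat\varepsilon}+\sqrt\gamma)^2\}$. For each $d$ there are a distribution on $\mathbb R^d$ with all moments finite, a compact convex decision set, and a function $f$, affine in the decision and concave quadratic in $\delta$, with the following properties as $d\to\infty$ and $d/N\to\gamma$:*

1. *For all large $d$, no decision satisfies (1).*
2. *With probability tending to one, some decision satisfies the mean-covariance constraint (2).*

*Proof* See Appendix B.1. $\square$

Corollary 1 needs roughly $N>d/\varepsilon$. Below this threshold, any other estimate of the second moments is either unsafe or conservative by an infinite factor.

**Theorem 3** *Let $d\ge2$ and $p\in(0,1]$, and let $\tilde M\in\mathbb S^d_+$ be any measurable function of $N$ independent samples. There is a distribution $P$ with all moments finite such that, with probability at least $\Pr[\mathrm{Bin}(N,p)\le d-2]$, one of the following holds:*

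1. *No finite $C$ satisfies $\tilde M\preceq C\,\mathbb E_P[\delta\delta^\top]$.*
2. *Some set has probability $p$ under $P$, and probability zero under every $Q$ with $\mathbb E_Q[\delta\delta^\top]\preceq\tilde M$.*

*Proof* See Appendix B.2. $\square$

Theorem 1 is one-sided, since heavy tails can make the sample moments too large. The resulting conservatism is easy to bound, because it involves only one fixed competing decision.

**Proposition 1** *In the mean-covariance model with independent samples from $P$, suppose $P$ has a finite positive definite covariance. Fix a set $T$, and let $V(T)$ be its worst-case probability at the true mean and covariance. Then $\Pr[\hat V(T)>V(T)/\beta]\le\beta$. If moreover $\mathbb E_Pa^4\le\kappa(\mathbb E_Pa^2)^2$ for all affine functions $a$, then*

$$\Pr\Big[\hat V(T)>\big(1+\sqrt{\kappa/(N\beta)}\big)V(T)\Big]\le\beta.$$

*Proof* See Appendix B.3. $\square$

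We also record a consequence for random matrices, an explicit form of the small-ball bound of Koltchinskii and Mendelson [14].

**Corollary 2** *For independent samples from any distribution $P$ on $\mathbb R^d$, with probability at least $1-\beta$, all $u\in\mathbb R^d$ and $\tau>0$ satisfy*

$$\Big(\sum_{i=1}^N(u^\top\delta_i)^2\Big)^{1/2}\ge\tau\Big(\sqrt{N\,P[|u^\top\delta|\ge\tau]}-\sqrt d-\sqrt{\log(1/\beta)}\Big).$$

*Proof* Apply Theorem 1 with $z=\delta\delta^\top$, $K=\mathbb S^d_+$, $\nu=d$ and the certificate $uu^\top/\tau^2$. $\square$

## 4 Probabilistic Envelope Constraint

A probabilistic envelope constraint (Xu *et al.* [25]) prescribes a probability $\mathfrak B(s)$ for every magnitude $s$ of violation. Its joint version [26] concerns the sets

$$T_s(x)=\{\delta: f_j(x,\delta)<\alpha_j-s\text{ for some }j\},\qquad s\ge0,$$

and asks that $P(T_s(x))\le1-\mathfrak B(s)$. Because Theorem 1 is uniform over sets, neither the number of constraints nor the continuum of levels costs additional samples.

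**Corollary 3** *Consider a complete model satisfying Assumption 1. With probability at least $1-\beta$, the following hold for all decisions and constraint functions.*

1. *For every $s$ with $1-\mathfrak B(s)>\eta^2$,*
$$\hat V(T_s(x))\le\big(\sqrt{1-\mathfrak B(s)}-\eta\big)^2\ \Longrightarrow\ P(T_s(x))\le1-\mathfrak B(s).$$
2. *In the mean-covariance model, suppose $\hat\Sigma\succ0$, $f(x,\cdot)$ is quasi-convex, $t(\cdot)$ is non-decreasing, and*
$$f(x,y)\ge\alpha-t\big((y-\hat\mu)^\top\hat\Sigma^{-1}(y-\hat\mu)\big)\quad\text{for all }y\in\mathbb R^d. \tag{13}$$
*Then $P[f(x,\delta)<\alpha-t(r)]\le\big((1+r)^{-1/2}+\eta\big)^2$ for all $r\ge0$.*

*Proof* Part 1 is Theorem 1 applied to $T_s(x)$. For part 2, the set $T=\{y:f(x,y)<\alpha-t(r)\}$ is convex. By (13), the infimum $r_T$ of $(y-\hat\mu)^\top\hat\Sigma^{-1}(y-\hat\mu)$ over $T$ is at least $r$. The Marshall–Olkin bound, in the form of [26, Lemma 2], states that $\hat V(T)=1/(1+r_T)$ for convex $T$. Now apply Theorem 1. $\square$

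Constraint (13) is the comprehensive robust constraint of [26, Theorem 3], written with sample moments.

## 5 Chance Constraints: Beyond Mean and Variance

For other moment information, it only remains to find a suitable barrier.

### 5.1 Known Support and Higher Moments

**Corollary 4** *For independent samples from any distribution on $\Xi$, Theorem 1 applies as follows.*

1. *For $m$ continuous moment functions on a compact set $\Xi$, it holds for $\hat V$ with $\nu=m+1$.*
2. *For the mean alone, with $\Xi$ a full-dimensional ellipsoid, it holds for $\hat V$ with $\nu=2$.*
3. *For all moments of order at most $2k$ on $\mathbb R^d$ and sum-of-squares certificates, it holds for $\hat U$ with $\nu=\binom{d+k}k$.*

*Proof* For part 1, let $z$ list the constant $1$ and the moment functions, dropping any that are linearly dependent on the others. The convex cone generated by the compact set $z(\Xi)$ is proper, and each of its points is the moment vector of a finitely supported measure. Taking $K$ to be its dual gives a complete model. Every proper cone of dimension $n$ has a logarithmically homogeneous self-concordant barrier with parameter at most $n$ (Hildebrand [12]), so Lemma 1 applies.

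In part 2 this cone is linearly isomorphic to a second-order cone, whose standard barrier has parameter $2$. For part 3, take $z=vv^\top$, where $v(\delta)$ lists the monomials of degree at most $k$, and use $-\log\det$. $\square$

The following construction shows that the order $\nu/N$ is unavoidable in several models.

**Proposition 2** *Suppose there are $y_0,\dots,y_r\in\Xi$ and $h_1,\dots,h_r\in K$ such that $\langle h_j,z(y_l)\rangle$ equals $1$ if $j=l$ and $0$ otherwise. For $N\ge\max\{r,2\}$ there are a distribution $P$ and a sample-dependent set $T$ with $\hat U(T)=0$ and $\mathbb E\,P(T)\ge r/(4N)$.*

*Proof* Give mass $1/N$ to each of $y_1,\dots,y_r$ and the remaining mass to $y_0$. Let $T$ consist of those $y_j$, $j\ge1$, that were not sampled. The sum of the corresponding $h_j$ shows that $\hat U(T)=0$, while $\mathbb E\,P(T)=(r/N)(1-1/N)^N$. $\square$

The hypothesis holds with $r=\nu-1$ in the mean-covariance and sum-of-squares models, using squares of Lagrange interpolation polynomials. It holds with $r=d$ for the mean on a simplex. In the mean-covariance model we may take $y_0=0$ and let the other points be the unit vectors. Then $T$ lies in an open half-space whose worst-case probability is zero. The order $d/N$ is therefore necessary even for bilinear constraints.

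### 5.2 Mean and Dispersion

We next consider the mean together with one convex dispersion function, a type of information studied by Hanasusanto *et al.* [11]. Here we use the fact that Assumption 1 asks for less than self-concordance.

**Theorem 4** *Let $\phi:\mathbb R^d\to\mathbb R$ be twice continuously differentiable with $\nabla^2\phi\succ0$ everywhere. Suppose that, for some $\kappa\ge2$ and all $\delta,y$,*

$$B(\delta,y)\triangleq\phi(\delta)-\phi(y)-\nabla\phi(y)^\top(\delta-y)\ge\kappa^{-1}(\delta-y)^\top\nabla^2\phi(y)(\delta-y). \tag{14}$$

*Let $z=(1,\delta,\phi(\delta))$ and $K=\{g:\langle g,z(\cdot)\rangle\ge0\}$. This model is complete and satisfies part 2 of Assumption 1 with $\nu=1+\kappa/2$. Every convex polynomial of degree $2k$ satisfies (14) with $\kappa=k(k+1)$.*

*Proof* See Appendix C.1. $\square$

For example, the mean and the total variance give $\nu=2$. The mean and the expectation of $\|\delta\|_2^2+\|\delta\|_4^4$ give $\nu=4$. Both values hold in every dimension.

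### 5.3 Discarded Samples

A user may wish to remove outliers before computing moments. As in scenario optimization [7], this can be allowed for an arbitrary removal rule.

**Theorem 5** *Suppose Assumption 1 holds. Let $0\le k<N$, $1\le n\le N-k$ and $\pi=\binom{N-k}n/\binom Nn$. With probability at least $1-\beta$, the conclusions of Theorem 1 hold simultaneously for all $\hat z$ obtained by averaging $N-k$ of the samples, with*

$$\eta=\frac{\sqrt\nu+\sqrt{1+\log(1/(\pi\beta))}}{\sqrt n}.$$

*For $n=\lceil(N-k)/2\rceil$ we have $\pi\ge2^{-k}$.*

*Proof* See Appendix C.2. $\square$

## 6 Conclusion

For independent samples from any distribution, a moment-based chance constraint can be made safe by lowering its risk level by an explicit amount. That amount depends on the model only through a barrier parameter of its cone of certificates. It does not depend on the constraint function, the decision set or the tails of the distribution. For mean and covariance, the bound is asymptotically exact in the proportional regime.

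We have not shown that the best barrier parameter characterizes the sample size for every cone. For constraints that are quasi-convex in the uncertainty, our lower bound matches the order $d/N$, and the best constant remains open.

## Appendices

### A Proof of Lemma 2

Fix $\rho>0$ and let $A=\hat z+\rho E_0\in\operatorname{int}K^*$. The continuous function $1-b(g)-\langle g,A\rangle$ tends to $-\infty$ as $\|g\|\to\infty$ in $K$, so it has a maximizer $g$. Put $q=\langle g,z\rangle$ and $\omega=1/(1+q)$.

For $h\in K$ and $s>0$, optimality gives

$$\mathbb E_P\frac{\langle h,z\rangle}{(1+q)(1+q+s\langle h,z\rangle)}=\frac{b(g)-b(g+sh)}s\le\langle h,A\rangle.$$

By monotone convergence as $s\downarrow0$,

$$\mathbb E_P[\omega^2\langle h,z\rangle]\le\langle h,\hat z+\rho E_0\rangle\qquad\text{for all }h\in K. \tag{15}$$

The function $s\mapsto1-b(sg)-s\langle g,A\rangle$ is maximal at $s=1$. We may differentiate under the expectation, because $q/(1+sq)^2\le1/(4s)$. This gives $\mathbb E_P[\omega^2q]=\langle g,A\rangle$. Since $(1-\omega)^2=1-\omega-\omega^2q$,

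$$\mathbb E_P(1-\omega)^2=1-b(g)-\langle g,A\rangle\le\Delta.$$

Let $W_\rho$ be the set of all $\omega\in L^2(P)$ that satisfy $0\le\omega\le1$, $\mathbb E_P(1-\omega)^2\le\Delta$ and (15). We have shown that it is non-empty. It is bounded and convex, and it is closed by Fatou's lemma, so it is weakly compact. The sets $W_\rho$ decrease as $\rho\downarrow0$ and therefore have a common element $\omega$.

This $\omega$ satisfies (15) with $\rho=0$. Choosing $h\in\operatorname{int}K$ shows that $\omega^2z$ is integrable, and (6) follows. $\square$

### B Proofs of Results in Section 3.2

#### B.1 Proof of Theorem 2

Choose $p$ with $\max\{\varepsilon,\gamma\}<p<\min\{1,(\sqrt{\hat\varepsilon}+\sqrt\gamma)^2\}$. Then choose $\tau\in(0,1)$ with $(\sqrt p-\sqrt\gamma)^2<\tau\hat\varepsilon$. Let $\delta$ be a standard Gaussian vector $\xi$ with probability $p$, and zero otherwise. With $k=\lceil\sqrt d\rceil$, take

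$$\mathbb X=\{X:0\preceq X\preceq I/k,\ \operatorname{tr}X=1\},\qquad f(X,\delta)=\tau-\delta^\top X\delta,\qquad\alpha=0.$$

For $X\in\mathbb X$, the variable $\xi^\top X\xi$ has mean one and variance $2\operatorname{tr}X^2\le2/k$. By Chebyshev's inequality,

$$P[f(X,\delta)<0]\ge p\Big(1-\frac2{k(1-\tau)^2}\Big),$$

which exceeds $\varepsilon$ for large $d$. This proves part 1.

Let $M$ be the number of non-zero samples. Then $M/N\to p$ and $d/M\to\gamma/p<1$ in probability. By the Marchenko–Pastur theorem [15], the spectral distribution of $M^{-1}\sum_i\delta_i\delta_i^\top$ converges in probability to a law whose support has left endpoint $(1-\sqrt{\gamma/p})^2$.

We have $k=o(d)$ and $p(1-\sqrt{\gamma/p})^2<\tau\hat\varepsilon$. Hence, with probability tending to one, the $k$ smallest eigenvalues of $N^{-1}\sum_i\delta_i\delta_i^\top$ are below $\tau\hat\varepsilon$. Let $X$ be $1/k$ times the orthogonal projection onto the span of $k$ corresponding eigenvectors. Every $Q\in\hat{\mathfrak P}$ then has $\mathbb E_Q[\delta^\top X\delta]<\tau\hat\varepsilon$, and Markov's inequality gives (2). $\square$

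#### B.2 Proof of Theorem 3

Draw $u$ uniformly from the unit sphere. Let $P_u$ be standard Gaussian on $u^\perp$ with probability $p$, and zero otherwise. Let $\mathcal L$ be the span of $N$ samples from $P_u$. With probability at least $\Pr[\mathrm{Bin}(N,p)\le d-2]$ we have $\dim\mathcal L\le d-2$. We work on this event.

The joint law of $u$ and the sample is invariant under orthogonal maps. Hence, given the sample, $u$ is uniform on the unit sphere of $\mathcal L^\perp$.

If the range of $\tilde M$ contains a vector $y\notin\mathcal L$, then $u^\top y\ne0$ almost surely. Thus $u^\top\tilde Mu>0=\mathbb E_{P_u}(u^\top\delta)^2$, which is the first alternative.

Otherwise the range of $\tilde M$ is a proper subspace of $u^\perp$. Its complement has probability $p$ under $P_u$, and probability zero whenever $\mathbb E_Q[\delta\delta^\top]\preceq\tilde M$. This is the second alternative.

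The claimed probability bound holds on average over $u$, so it holds for some fixed $u$. $\square$

#### B.3 Proof of Proposition 1

On the set of matrices $M\in\mathbb S^{d+1}_+$ with upper-left entry one, the function $M\mapsto\sup\{Q(T):\mathbb E_Qz=M\}$ takes values in $[0,1]$. It is concave, as one sees by mixing distributions. The true moment matrix is a relative interior point, so the function has a majorant $\langle G,M\rangle$ that is exact there.

Put $q(\delta)=\langle G,z(\delta)\rangle$. Then $q\ge0$, $\mathbb E_Pq=V(T)$ and $\hat V(T)\le N^{-1}\sum_iq(\delta_i)$. Markov's inequality gives the first claim.

A non-negative quadratic is a sum of squares of affine functions. Under the fourth-moment condition, the triangle inequality in $L^2(P)$ therefore gives $\mathbb E_Pq^2\le\kappa V(T)^2$. Chebyshev's inequality gives the second claim. $\square$

### C Proofs of Results in Section 5

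#### C.1 Proof of Theorem 4

By (14), $\phi$ grows at least quadratically. Write $g=(g_0,u,\lambda)$. For $\lambda>0$, the function $\langle g,z(\cdot)\rangle$ has a unique minimizer $y=y(g)$, determined by $u+\lambda\nabla\phi(y)=0$. Let $s=s(g)$ be the minimum value. The cone $K$ is proper, and its interior is $\{g:\lambda>0,\ s(g)>0\}$. Define

$$F(g)=-\frac\kappa2\log s(g)-\log\lambda.$$

This function is logarithmically homogeneous with parameter $1+\kappa/2$. It tends to $+\infty$ at the boundary of $K$, because there $\lambda$ or $s$ tends to zero while both stay bounded above.

Fix a direction $h=(h_0,h_u,h_\lambda)$, and put

$$a=\langle h,z(y)\rangle,\qquad w=h_u+h_\lambda\nabla\phi(y),\qquad m=w^\top\big(\lambda\nabla^2\phi(y)\big)^{-1}w.$$

By the implicit function theorem, the first and second derivatives of $s$ along $h$ are $a$ and $-m$. Therefore

$$\nabla^2F(g)[h,h]=\frac\kappa2\Big(\frac{a^2}{s^2}+\frac ms\Big)+\frac{h_\lambda^2}{\lambda^2},$$

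which is positive for $h\ne0$.

With $B=B(\delta,y)$, we have

$$\langle g,z(\delta)\rangle=s+\lambda B,\qquad \langle h,z(\delta)\rangle=a+h_\lambda B+w^\top(\delta-y).$$

By (14), $|w^\top(\delta-y)|\le\sqrt{m\kappa\lambda B}$. The Cauchy–Schwarz inequality and $\kappa\ge2$ now give

$$|\langle h,z(\delta)\rangle|\le\frac{|a|}s\cdot s+\frac{|h_\lambda|}\lambda\cdot\lambda B+\sqrt{\frac{\kappa m}{2s}}\cdot\sqrt{2s\lambda B}\le\sqrt{\nabla^2F(g)[h,h]}\,(s+\lambda B).$$

Thus $F+\log\langle\cdot,z(\delta)\rangle$ is convex, as required.

To see that the model is complete, it suffices by scaling to consider $(1,y,c)\in K^*$. Pairing it with the certificate $B(\cdot,y)$ gives $c\ge\phi(y)$. For a fixed unit vector $v$, the average of $\phi(y+\tau v)$ and $\phi(y-\tau v)$ runs continuously from $\phi(y)$ to $+\infty$ as $\tau$ increases from zero. So a two-point distribution has the moments $(1,y,c)$.

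Finally, let $\phi$ be a convex polynomial of degree $2k$, and set $p(\tau)=\frac{d^2}{d\tau^2}\phi(y+\tau(\delta-y))$. Then $B(\delta,y)=\int_0^1(1-\tau)p(\tau)\,d\tau$. Being non-negative on $\mathbb R$, $p$ is a sum of squares of polynomials of degree at most $k-1$. The orthonormal Jacobi polynomials $p_j$ for the weight $1-\tau$ on $[0,1]$ satisfy $p_j(0)^2=2j+2$. Expanding the squared polynomials in this basis and applying the Cauchy–Schwarz inequality yields

$$p(0)\le\sum_{j=0}^{k-1}(2j+2)\cdot B(\delta,y)=k(k+1)B(\delta,y),$$

which is (14). $\square$

#### C.2 Proof of Theorem 5

For $J\subseteq[N]$, let $\Delta_J$ be the quantity (5) computed from the average of the samples in $J$. Put $w(u)=(\sqrt\nu+\sqrt u)^2$ and $L=\log(1/(\pi\beta))$.

The quantity (5) is convex in $\hat z$. The average over a set $R$ of size $N-k$ is the mean of the averages over its $n$-element subsets. Hence

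$$\max_{|R|=N-k}\big(n\Delta_R-w(L)\big)_+\le\binom{N-k}n^{-1}\sum_{|J|=n}\big(n\Delta_J-w(L)\big)_+ . \tag{16}$$

By the first step in the proof of Theorem 1, each $n\Delta_J$ is stochastically dominated by $w(Z)$, where $Z$ is a standard exponential variable. Since $Z$ is memoryless and $w$ is increasing and concave,

$$\mathbb E\big(w(Z)-w(L)\big)_+\le e^{-L}\big(w(L+1)-w(L)\big).$$

The expectation of the right side of (16) is thus at most $\beta(w(L+1)-w(L))$. By Markov's inequality, with probability at least $1-\beta$ we have $n\Delta_R\le w(L+1)$ for every $R$. Lemma 2 and the rest of the proof of Theorem 1 apply to each $R$ without change.

For $n=\lceil(N-k)/2\rceil$, every factor in $\pi=\prod_{j=0}^{k-1}\big(1-\frac n{N-j}\big)$ is at least $1/2$. $\square$
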